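# The Diversity–Measurement Tradeoff in Multiple-Class Compressive Classification: Limits, Designs and Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many designed linear measurements are needed to classify a mixture of $L$ real Gaussians with a prescribed diversity-order. The classes have rank $r$ and are randomly oriented in $\mathbb R^N$. For zero-mean classes with $L\ge3$ and $N\ge 2r$, diversity-order $t/2$ with $M$ measurements requires $M\ge2t$ and $(L-1)t(r+t-M)\le M(N-M)$. These conditions are also sufficient when $N,r,M$ and $t\le r$ are even. For odd $t$ they can fail to be sufficient, but they give the correct leading term in high dimension. Nonzero-mean classes obey a different law, governed by the load $\lambda=Lr/N$. Exponential decay of the error first becomes possible at about $\min\{\lambda^2,2r\}$ measurements, and explicit designs attain this number. The tradeoff below this threshold is determined as well. When $\lambda^2\ll r$, the best diversity-order follows the curve $\lambda-\sqrt{\lambda^2-M}$ and then jumps to infinity. The results hold for the true misclassification probability, and the lower bounds cover all measurement matrices.

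## I. Introduction

### A. The Multiple-Class Design Problem

A compressive classifier identifies the class of a signal from a few noisy linear measurements. For low-rank Gaussian classes, the error behaves at low noise like a power of the noise variance, and the exponent is called the diversity-order.

Reboredo, Renna, Calderbank and Rodrigues [1] asked for the largest diversity-order available under a budget of $M$ measurements. They solved the problem for two classes. For more classes they gave two heuristics, one for zero means and one for nonzero means, and left the optimum open.

The difficulty is that the classifier can form any linear combination of the measurements. A row space of small dimension may therefore contain a useful feature for each of a very large number of classes.

### B. Prior Work on Measurement Design

The heuristics of [1] stack measurements designed for individual pairs of classes. The sequel [2] studies the zero-mean random subspace model used here. It shows that $\min\{L-1,r+1\}$ measurements remove the error floor, and it bounds the number needed for larger exponents. These are upper bounds, which [2] reports to be sharp in simulations. Nokleby, Rodrigues and Calderbank [3] study a different regime, where the number of classes grows as the noise vanishes. Numerical designs based on mutual information appear in [4].

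The proofs draw on ideas from several other areas.

- Dimension counts and Schubert calculus are established tools for the feasibility of interference alignment over the complex numbers [5], [6].
- We use Horn's inequalities in Belkale's form [7], and the lower bounds of Fehér and Matszangosz for real Schubert problems [8]. Lemma 3 below is a cohomological form of known existence results for tight fusion frames [9], [10].
- Bürgisser and Lerario [11] study expected numbers of solutions to random real Schubert problems. Subag [12] applies second moments to random real polynomial systems. Combining a second moment with concentration goes back to Frieze [13].
- The nonzero-mean converse is a subspace analogue of the covering bound [14]. It uses a sampling argument from [15].

### C. A Characterization of the Tradeoff

Let $\lambda=Lr/N$, and let $r$, $N/r$ and $\lambda$ be large. The table gives the number of measurements required, to first order.

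| Goal | Random kernel | Optimal kernel |
|---|---|---|
| Zero means, $d\ge t/2$ | $r+t$ | $Lt(r+t)/(N+Lt)$ |
| Nonzero means, $d\ge t/2$, with $t\le2\lambda\ll\sqrt r$ | $r+t$ | $\lambda t-t^2/4$ |
| Nonzero means, $d=\infty$ | $2r$ | $\min\{\lambda^2,2r\}$ |

Thus the ambient dimension $N$, which does not affect the count for random kernels, is a resource for designed ones.

### D. Contributions of the Article

1. We give a finite-dimensional converse for zero-mean classes at every diversity-order. Real kernels meet it exactly for even parameters (Theorem 1).
2. We determine the zero-mean tradeoff to first order, with no parity restriction (Theorem 2).
3. We determine the nonzero-mean tradeoff to first order, including the threshold for infinite diversity-order (Theorem 3).

In particular, the bound $\min\{L-1,r+1\}$ can exceed the optimum by an arbitrarily large factor.

### E. Structure of the Article

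Section II sets up the problem. Sections III and IV treat zero-mean and nonzero-mean classes. Section V gives an example and Section VI concludes. The proofs are in the Appendices.

### F. Notation

Vectors are identified with linear functionals through the inner product. We write $x_+=\max\{x,0\}$, and $f\sim g$ means $f/g\to1$. The operator norm is $\|\cdot\|$, and "a.s." means almost surely.

## II. The Measurement Design Problem

The observation is
$$y=\Phi x+z,\qquad \Phi\in\mathbb R^{M\times N},\qquad z\sim\mathcal N(0,\sigma^2I).$$
Class $i\in\{1,\dots,L\}$ has positive prior probability, and under it $x\sim\mathcal N(\mu_i,\Sigma_i)$.

The subspaces $\mathcal U_i=\operatorname{im}\Sigma_i$ have dimension $r$ and are independent and uniformly distributed. The nonzero eigenvalues are arbitrary. In the *zero-mean* case all $\mu_i$ vanish. In the *nonzero-mean* case the means have a joint density and are independent of the subspaces. Every almost sure statement below extends to any law of the subspaces that has a density.

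The kernel $\Phi$ may depend on the source but not on $\sigma$. With $P_{err}$ the error probability of the MAP classifier, put
$$d(\Phi)=\lim_{\sigma\to0}\frac{\log P_{err}}{\log\sigma^2}.$$
We may assume that $\Phi$ has full row rank. Let $R$ be its row space, and let
$$R_i=R\cap\mathcal U_i^\perp$$
be the space of measured features that are constant on class $i$.

**Lemma 1.** *We have $d=\min_{i\ne j}d_{ij}$. Here $d_{ij}=\infty$ if some $\phi\in R_i\cap R_j$ has $\phi^T(\mu_i-\mu_j)\neq0$. Otherwise*
$$2d_{ij}=\max\{\dim R_i,\dim R_j\}-\dim(R_i\cap R_j)\le r.\tag{1}$$

*Proof:* See Appendix A.

The quantity in (1) is the injection distance of network coding [16]. The lemma has two consequences that we use repeatedly.

- If $R$ contains $t$ functionals that vanish on $\mathcal U_i$ and are linearly independent on $\mathcal U_j$, then $d_{ij}\ge t/2$.
- Adding rows to $\Phi$ never decreases any $d_{ij}$.

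For $t\in\{1,\dots,r\}\cup\{\infty\}$, let $M^*(t)$ be the least number of rows of a kernel with $d\ge t/2$.

The objective in [1] is the exponent $d_B$ of the Bhattacharyya bound. It is infinite exactly when $d$ is. For zero means it equals
$$d_B=\tfrac14\min_{i\ne j}\big(\dim R_i+\dim R_j-2\dim(R_i\cap R_j)\big).$$

## III. Optimal Measurements for Zero-Mean Classes

### A. Finite Dimensions

**Theorem 1.** *Let the means be zero, and let $L\ge3$, $N\ge2r$, $1\le t\le r$ and $M\le N$. The following hold a.s.*

*(a) If $M^*(t)\le M$, then*
$$M\ge2t\qquad\text{and}\qquad (L-1)\,t\,(r+t-M)\le M(N-M).\tag{2}$$

*(b) If $N,r,M,t$ are even and (2) holds, then $M^*(t)\le M$.*

*Both statements hold for $d_B$ in place of $d$, with $L$ in place of $L-1$.*

*Proof:* See Appendix B.

Two remarks help to interpret the theorem.

- *The optimal diversity-order.* Put
$$T=\left\lfloor\min\left\{r,\ \frac M2,\ \frac{M-r+\sqrt{(M-r)^2+4M(N-M)/(L-1)}}{2}\right\}\right\rfloor .$$
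For even $N,r,M$, the optimum is $T/2$ or $(T-1)/2$. It equals $T/2$ whenever $T$ is even.

- *Parity matters over the reals.* Take $N=4$, $r=M=2$, $t=1$ and $L=5$, so that (2) holds. Let the spaces $\mathcal U_i^\perp$ be five complex lines in $\mathbb C^2=\mathbb R^4$, no four of which lie on a circle of the Riemann sphere. The complex lines that meet a given real plane form a point or a circle. So no plane meets four of the five, and $M^*(1)>2$. By compactness this persists on an open set of sources.

### B. High Dimensions

Parity has no first-order effect in high dimension. Consider sequences of parameters with
$$r\to\infty,\qquad N/r\to\infty,\qquad \lambda=Lr/N\to\infty,\tag{3}$$
at arbitrary relative rates. The integer $t\in[1,r]$ may vary freely along the sequence.

**Theorem 2.** *For zero means and under (3), $M^*(t)/M_0(t)\to1$ in probability, where*
$$M_0(t)=\frac{Lt\,(r+t)}{N+Lt}.$$

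*Proof:* See Appendix C.

There are three operating regimes.

- If $Lt\ll N$, an explicit design achieves the optimum $\lambda t$.
- If $Lt\gg N$, random kernels are optimal to first order.
- If $Lt$ is comparable to $N$, the optimal kernel beats both by a constant factor.

## IV. Optimal Measurements for Nonzero-Mean Classes

Nonzero means offer a second way to separate two classes: a single feature that is constant on both. For $0\le s\le\lambda$ define
$$m_t(s)=\frac{r s^2+(\lambda-s)\,t\,(r+t)}{r+(\lambda-s)\,t},\qquad M_1(t)=\min_{0\le s\le\lambda}m_t(s).$$

**Theorem 3.** *For nonzero means and under (3):*

*(a) a.s., $M^*(\infty)=(1+o(1))\min\{\lambda^2,\,2r\}$;*

*(b) for $1\le t\le r$, $M^*(t)/M_1(t)\to1$ in probability.*

*Proof:* See Appendix D.

The theorem has the following interpretation.

- Part (a) gives the smallest dimension onto which $L$ generic affine $r$-flats can be projected while staying pairwise disjoint. Design gives a first-order gain only when $L<N\sqrt{2/r}$. In that range a covering design is optimal among all kernels.
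- In part (b), a fraction $s/\lambda$ of the classes is separated through the means, and the rest through the covariances. The choice $s=0$ recovers $M_0(t)$.
- If $\lambda^2=o(r)$ and $t\le2\lambda$, the best choice is $s\approx t/2$, and $M_1(t)\sim\lambda t-t^2/4$. Up to integer rounding, the optimal diversity-order therefore follows $\lambda-\sqrt{\lambda^2-M}$. It approaches $\lambda$ as $M$ approaches $\lambda^2$, and then becomes infinite.

## V. A Numerical Example

Take $N=10^6$, $r=10^3$ and $L=10^4$, so that $\lambda=10$.

For zero means, random kernels and the bound of [2] both use 1001 measurements to remove the error floor. Theorem 1 shows that at least 10 are needed. The design of Lemma 5 uses 12.

For nonzero means, random kernels need 2001 measurements for exponential decay. To do better, label the classes by distinct pairs $(u,v)\in\{1,\dots,910\}\times\mathbb F_{11}$. Take the 121 blocks $v=\alpha u+\beta$, and the 11 blocks on which $u \bmod 11$ is fixed. These blocks cover all pairs. Each has fewer than 1000 classes, so some nonzero functional is constant on each of its classes. Hence 132 measurements suffice.

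## VI. Concluding Remarks

For generic classes of equal rank, these results settle both multiple-class design problems of [1] to first order. They settle the zero-mean problem exactly for even parameters.

The results concern the low-noise exponent and say nothing about the measurement gain. The optimal designs are explicit when the budget is $o(r)$, and for infinite diversity-order. The kernels obtained from Lemma 4 and from the second moment argument are only shown to exist. Computing them efficiently remains open.

## Appendix A: Proof of Lemma 1

Let $p_i$ be the density of $y$ under class $i$. Up to factors independent of $\sigma$, $P_{err}$ equals $\max_{i\neq j}\int\min(p_i,p_j)$.

Put $F_i=\Phi(\mu_i+\mathcal U_i)$, a flat of dimension $k_i=M-\dim R_i\le r$. The first condition of the lemma says that $F_i\cap F_j=\emptyset$. In that case the pairwise error decays exponentially in $1/\sigma^2$.

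Otherwise let $k=\dim(F_i\cap F_j)$, and suppose $k_i\ge k_j$.

*Lower bound on the error.* The $\sigma$-neighborhood of a unit ball of $F_i\cap F_j$ has volume of order $\sigma^{M-k}$. On it, both densities are at least a constant times $\sigma^{-(M-k_i)}$. So the pairwise error is at least a constant times $\sigma^{k_i-k}$.

*Upper bound on the error.* Decide $j$ when $\operatorname{dist}(y,F_j)\le\sigma\log(1/\sigma)$. Under class $j$, the error is smaller than every power of $\sigma$. Under class $i$, the component of $\Phi x$ normal to $F_j$ is Gaussian of rank $k_i-k$. The error is therefore $O((\sigma\log(1/\sigma))^{k_i-k})$.

Hence $2d_{ij}=k_i-k=\dim R_j-\dim(R_i\cap R_j)$. ∎

## Appendix B: Proof of Theorem 1

### A. Necessity

**Lemma 2.** *Let $\mathcal F$ be a semialgebraic family of tuples $(W_1,\dots,W_L)$ of subspaces of $\mathbb R^N$, with $\dim W_i=w_i$. If $\dim\mathcal F<r\sum_iw_i$, then a.s. no member of $\mathcal F$ has $W_i\perp\mathcal U_i$ for all $i$.*

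*Proof:* For a fixed tuple, the set of compatible sources is empty or has codimension $r\sum_i w_i$. The union over $\mathcal F$ therefore has positive codimension. ∎

For given $N,r,L$ we apply Lemma 2 to only finitely many families, so all its conclusions hold simultaneously.

A subspace $W$ of dimension $w$, together with subspaces of $W$ of dimensions $t_i$, has $w(N-w)+\sum_i t_i(w-t_i)$ parameters. So a.s., for every $W$ and all integers $0\le t_i\le\dim(W\cap\mathcal U_i^\perp)$,
$$\sum_i t_i(r+t_i-w)\le w(N-w).\tag{4}$$

Suppose $d\ge t/2$. By adding rows we may assume $\dim R=M$. By (1), at most one class has $\dim R_i<t$. Then (4) with $W=R$ gives the second inequality in (2).

Since $L\ge3$, there are two classes with $\dim R_i,\dim R_j\ge t$. For these,
$$t\le2d_{ij}=\dim(R_i+R_j)-\min\{\dim R_i,\dim R_j\}\le M-t.$$

Now suppose $d_B\ge t/2$. Then $2t\le 4d_B\le M$. The numbers $t_i=\dim R_i\ge M-r$ have pairwise sums at least $2t$, so their mean is at least $t$. The function $x(r+x-M)_+$ is convex and nondecreasing for $x\geq0$. Hence (4) gives $Lt(r+t-M)\le M(N-M)$.

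### B. Sufficiency

We use two published results. Write $\sigma_\pi$ for the Schubert class of a partition $\pi$.

*Horn's criterion* [7, Theorem 0.1]. Let $\pi^1,\dots,\pi^n$ fit in a box with $M$ rows and $b$ columns. Then $\prod_i\sigma_{\pi^i}\ne0$ in $H^*(\mathrm{Gr}(M,\mathbb C^{M+b}))$ if and only if
$$\sum_i\sum_{l\in K^i}\pi^i_l\le wb$$
for every $1\le w\le M$ and all $w$-subsets $K^1,\dots,K^n\subset\{1,\dots,M\}$ whose Schubert classes in $\mathrm{Gr}(w,\mathbb C^M)$ have nonzero product. The class of $K=\{K_1<\dots<K_w\}$ has codimension $\sum_l(M-w+l-K_l)$.

*The doubling bound* [8]. Take a zero-dimensional Schubert problem in $\mathrm{Gr}(m,\mathbb C^{n})$, and replace every box of every partition by a $2\times2$ square. For generic real flags, the resulting problem in $\mathrm{Gr}(2m,\mathbb R^{2n})$ has at least as many real solutions as the original has complex ones.

**Lemma 3.** *Let $\pi$ be the rectangle with $t$ rows and $a$ columns. If $2t\le M$, $2a\le b$ and $nta\le Mb$, then $\sigma_\pi^n\neq0$ in $H^*(\mathrm{Gr}(M,\mathbb C^{M+b}))$.*

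*Proof:* Take $K^1,\dots,K^n$ as in the criterion. Let $k_i=|K^i\cap\{1,\dots,t\}|$, and let $\bar k$ be the mean of the $k_i$.

Suppose the inequality fails, so that $an\bar k>wb$. The hypotheses then give $\bar k>wt/M$ and $n\bar k>2w$. Since $\bar k\le t$, we have $w<M$.

The class of $K^i$ has codimension at least $k_i(M-w-t+k_i)$. The product of these classes is nonzero, so by convexity
$$n\bar k\,(M-w-t+\bar k)\le w(M-w).$$
But $M-w-t+\bar k>(M-w)(1-t/M)\ge(M-w)/2$. The left side therefore exceeds $w(M-w)$, a contradiction. ∎

Call a set of classes *$(M,t)$-aligned* if some real $M$-dimensional space $R$ has $\dim R_i=t$ and $R_i\cap R_j=0$ for all distinct $i,j$ in the set.

**Lemma 4.** *Let $N,r,M,t$ be even, with $N\ge2r$ and $2t\le M<r+t$. If $nt(r+t-M)\le M(N-M)$, then $n$ classes are a.s. $(M,t)$-aligned.*

*Proof:* Put $a=r+t-M$ and $b=N-M$, so that $2a\le b$. The condition $\dim(R\cap\mathcal U_i^\perp)\ge t$ is the Schubert condition of the $t\times a$ rectangle.

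Lemma 3 applies to $t/2,a/2,M/2,b/2$. By Pieri's rule, the product remains nonzero after multiplication by $e=(Mb-nta)/4$ single boxes. This gives a zero-dimensional complex problem with at least one solution.

Double this problem. For generic real $\mathcal U_i$, and generic auxiliary spaces $E_1,\dots,E_e$ of dimension $N-M$, there is then a real $R$ with
$$\dim(R\cap\mathcal U_i^\perp)\ge t\quad(i\le n),\qquad \dim(R\cap E_l)\ge2\quad(l\le e).$$

It remains to exclude degenerate solutions. Consider the complex variety of all tuples $(R,(\mathcal U_i^\perp),(E_l))$ satisfying these conditions. It is a bundle over the Grassmannian whose fibers are products of Schubert varieties. It is therefore irreducible, and its dimension equals that of the space of data $((\mathcal U_i^\perp),(E_l))$.

Alignment is a Zariski-open condition on this variety. It holds at some point: given $R$, choose $t$-dimensional subspaces $T_i\subset R$ with pairwise zero intersections, and then choose $\mathcal U_i^\perp$ meeting $R$ exactly in $T_i$. This is possible because $2t\le M\le r+t$.

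The non-aligned tuples thus form a subvariety of smaller dimension. Its projection misses almost all real data. Fubini's theorem removes the auxiliary spaces. ∎

We now prove part (b). If $M\ge r+t$, a random kernel a.s. has $2d=2d_B=\min\{M-r,r\}\ge t$.

Otherwise align the first $L-1$ classes by Lemma 4, choosing $R$ as a semialgebraic function of those classes. The spaces $R_i$ for $i<L$ are then independent of $\mathcal U_L$. Since $t\le r$, each of them a.s. restricts injectively to $\mathcal U_L$. Hence $d\ge t/2$. For $d_B$, align all $L$ classes. ∎

## Appendix C: Proof of Theorem 2

Theorem 1(a) gives $M^*(t)\ge(1-1/L)M_0(t)$. For the upper bound we may pass to subsequences. So assume that $Lt/N$ has a limit in $[0,\infty]$, and that $t$ is either constant or tends to infinity. Put
$$k=\lfloor N/r\rfloor-1\sim N/r .$$

### A. The Extreme Regimes

**Lemma 5.** *A.s., for every set $J$ of classes, some kernel with $t(1+\lceil|J|/k\rceil)$ rows has $d_{ij}\ge t/2$ for all $i\in J$ and all $j\neq i$.*

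*Proof:* Let $\Phi_0$ read the first $t$ coordinates, and let $E$ be the span of the first $t$ coordinate vectors. Split $J$ into groups of at most $k$ classes.

The subspaces of a group $G$, together with $E$, a.s. form a direct sum. So there is a $t\times N$ matrix $\Phi_G$, depending only on that group, which vanishes on $E$ and equals $i\Phi_0$ on $\mathcal U_i$ for each $i\in G$.

The matrix $\Phi_G-i\Phi_0$ vanishes on $\mathcal U_i$ and has rank $t$. For another $j\in G$, it equals $(j-i)\Phi_0$ on $\mathcal U_j$. For $j\notin G$, it is independent of $\mathcal U_j$. In both cases it a.s. has rank $t$ on $\mathcal U_j$. Stack $\Phi_0$ and all the $\Phi_G$. ∎

If $Lt/N\to0$, Lemma 5 uses $(1+o(1))\lambda t\sim M_0(t)$ rows. If $Lt/N\to\infty$, a random kernel uses $r+t\sim M_0(t)$ rows.

### B. The Intermediate Regime

Now let $Lt/N$ tend to a positive constant. Then $t=o(r)$, and $M_0(t)/r$ tends to a constant in $(0,1)$.

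Fix a small $\epsilon>0$. Let $M$ be the least even integer above $(1+\epsilon)^3M_0(t)$, and put $a=r+t-M$. Then $2t\le M\le r$, both $M$ and $a$ are of order $r$, and
$$Lta\le MN/(1+\epsilon)^3.\tag{5}$$
Represent $\mathcal U_i$ as the column space of a standard Gaussian $N\times r$ matrix $U_i$.

Suppose first that $t\to\infty$. Round $t$ up to an even number $t'$. If necessary, delete a coordinate and append a Gaussian column to each $U_i$, to make $N$ and $r$ even. By (5) and $M=o(N)$, Lemma 4 aligns all the modified classes.

Their images under the kernel have dimension $M-t'\le r$. Given the modified subspace, the $r$ original columns span a uniformly distributed subspace of it. So they a.s. have the same image, and $M^*(t)\le M$.

For the rest of this appendix $t$ is constant, so $L$ is of order $N$. Let $P$ be the law of $(U_1,\dots,U_L)$, and let $\mathcal G$ be the event that the $L$ classes are $(M,t)$-aligned. We first show that
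$$P(\mathcal G)\ge e^{-o(L)}.\tag{6}$$

*Step 1: a planted law.* Let $Q\in\mathbb R^{N\times M}$ and $V_1,\dots,V_L\in\mathbb R^{M\times t}$ be independent uniformly distributed matrices with orthonormal columns. Consider the event
$$\mathcal T=\Big\{\big\|\textstyle\sum_iV_iV_i^T\big\|\le(1+\epsilon)Lt/M\Big\}.$$
Since $L/M\to\infty$, its probability tends to one. This follows from the sample covariance bound [17, Theorem 4.6.1], applied to each of the $t$ columns.

Condition on $\mathcal T$, and put $X_i=QV_i$. For $0\le\zeta\le1$, draw the columns of $U_i$ independently from $\mathcal N(0,I-\zeta X_iX_i^T)$. Call the resulting law of $(U_1,\dots,U_L)$ $P_\zeta$. Taking $R=\operatorname{im}Q$ shows that $P_1(\mathcal G)=1$.

For $\zeta<1$ let $f_\zeta=dP_\zeta/dP$. The likelihood ratios of $\mathcal N(0,I-A)$ and $\mathcal N(0,I-A')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Introduce independent copies $Q',V_i'$ and set $C=Q^TQ'$. Dropping the constraint on the second copy gives
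$$\|f_\zeta\|_{L^2(P)}^2\le\Pr(\mathcal T)^{-2}\;\mathbb E\Big[1_{\mathcal T}\prod_iF(C,V_i)\Big],\tag{7}$$
where
$$F(C,V)=\mathbb E_{V'}\det(I-\rho^T\rho)^{-r/2},\qquad \rho=V^TCV'.$$

*Step 2: two bounds on $F$.* Let $B=V^TCC^TV$ and $\Gamma=I-C^TVV^TC$. Then $0\prec\Gamma\preceq I$ a.s., and
$$\det(I-\rho^T\rho)=\det(V'^T\Gamma V')\ge\det\Gamma=\det(I-B).$$
The normalization of the matrix angular central Gaussian density [18] states that $\mathbb E_{V'}\det(V'^T\Gamma V')^{-M/2}=(\det\Gamma)^{-t/2}$. Since $M\le r$, it follows that
$$F\le\det(I-B)^{-a/2}.\tag{8}$$

Next suppose $\|B\|\le\delta\le1/2$. Then $\det(I-\rho^T\rho)^{-r/2}\le\exp(r\sum_{l,l'}\rho_{ll'}^2)$. The even moments of each entry of $\rho$ are at most those of $\mathcal N(0,\delta/M)$. Hölder's inequality over the $t^2$ entries gives
$$F\le(1-2rt^2\delta/M)^{-1/2}.$$
Fix $\eta>0$. Since $r/M$ is bounded, we can fix $\delta>0$ so that this bound is at most $e^\eta$.

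Put $g(c)=-\log(1-c)$, $\gamma=\epsilon\delta/(2t)$ and $\psi=(g-\gamma)_+$. If $\|B\|>\delta$, then $\operatorname{tr}g(B)>\delta$, and so $\operatorname{tr}g(B)\le(1+\epsilon)\operatorname{tr}\psi(B)$. Together with (8), this gives in all cases
$$\log F\le\eta+\tfrac12(1+\epsilon)\,a\operatorname{tr}\psi(B).$$

The function $\psi$ is convex and nonnegative, so $\operatorname{tr}\psi(B)\le\operatorname{tr}\big(V^T\psi(CC^T)V\big)$. Sum over $i$, and use $\mathcal T$ and (5). With $p=N/(1+\epsilon)$ we obtain
$$1_{\mathcal T}\prod_iF(C,V_i)\le e^{\eta L}\exp\big(\tfrac p2\operatorname{tr}\psi(CC^T)\big).\tag{9}$$

*Step 3: averaging over $C$.* The eigenvalues $c_1,\dots,c_M$ of $CC^T$ are null squared canonical correlations [19]. Their density on $[0,1]^M$ is
$$Z_M^{-1}\prod_l h(c_l)\prod_{l<l'}|c_l-c_{l'}|,\qquad h(c)=c^{-1/2}(1-c)^{(N-2M-1)/2}.$$
Define $Z_m$ for $m\le M$ as the normalizing constant with $m$ variables and the same weight $h$.

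By the Korkin–Zolotarev inequality, a monic polynomial of degree $m$ has $L^1$ norm at least $4(\beta/4)^{m+1}$ on $[0,\beta]$. Take $\beta=M/N$. Integrating the last variable over $[0,\beta]$ gives, uniformly in $m<M$,
$$Z_{m+1}/Z_m\ge(1-\beta)^{N/2}(\beta/4)^M=e^{-o(N)}.$$

Now use $e^{p\psi(c)/2}\le1+e^{-p\gamma/2}(1-c)^{-p/2}$ and expand the product over the eigenvalues. In a term with $m$ selected eigenvalues, bound by 1 every difference that involves a selected one. Eventually $p\le N-2M-1$, so each selected variable integrates to at most $2e^{-p\gamma/2}$. Therefore
$$\mathbb E\exp\big(\tfrac p2\operatorname{tr}\psi(CC^T)\big)\le\sum_{m=0}^M\binom Mm(2e^{-p\gamma/2})^m\frac{Z_{M-m}}{Z_M}\le\big(1+e^{-p\gamma/2+o(N)}\big)^M\to1 .$$

By (7) and (9), $\|f_\zeta\|^2\le2e^{\eta L}$ for large $N$, uniformly in $\zeta$. As $\zeta\to1$, $P_\zeta$ converges weakly to $P_1$. Weak compactness in $L^2(P)$ shows that $P_1$ has a density obeying the same bound. The Cauchy–Schwarz inequality gives
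$$1=P_1(\mathcal G)^2\le2e^{\eta L}P(\mathcal G).$$
Since $\eta$ was arbitrary, (6) follows.

*Step 4: from (6) to high probability.* We use concentration in product spaces [20]. The probability of lying at Hamming distance at least $\epsilon L$ from $\mathcal G$ is at most $e^{-\epsilon^2L/2}/P(\mathcal G)$, which tends to zero.

So, with probability tending to one, all classes outside some set $J$ with $|J|\le\epsilon L$ are $(M,t)$-aligned. Lemma 5 handles every pair involving $J$ with $O(\epsilon r)$ further rows. Hence $M^*(t)\le(1+O(\epsilon))M_0(t)$, and $\epsilon$ is arbitrary. ∎

## Appendix D: Proof of Theorem 3

### A. Lower Bounds

Fix $\epsilon>0$. Both claimed values are at most $2r$, so it suffices to consider kernels with $M\le(2-\epsilon)r$ and $d\ge t/2$. Put
$$S=\{i:\dim R_i<t\},\qquad s=|S|\,r/N,\qquad \Theta=(L-|S|)\,t\,(r+t-M)_+ .$$
For $t=\infty$, the set $S$ contains every class and we put $\Theta=0$. By Lemma 1, $R_i\cap R_j\ne0$ for all distinct $i,j\in S$. We prove that
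$$s^2+\Theta/N\le(1+o(1))M.\tag{10}$$

*Step 1: shrinking the intersecting subspaces.* Let $w_0=\lceil r^{3/4}\rceil$, and start with $W_i=0$ for $i\in S$. Repeat the following as long as possible. Find distinct $i,j\in S$ with $W_i\cap W_j=0$ and both dimensions below $w_0$. Pick a nonzero $x\in R_i\cap R_j$ and add it to both spaces.

There are two kinds of step.

- If $x$ was in neither space, the total dimension rises by 2, and $x$ costs at most $M$ parameters.
- Otherwise $x$ was in exactly one of them. The total dimension rises by 1, and $x$ costs at most $w_0$ parameters.

Let $D=\sum_i\dim W_i$ at the end. Each unit of dimension costs at most $(1-\epsilon/2)r$ parameters, and $R$ costs at most $MN$. There are finitely many possible records of the classes and the kind of step used. Lemma 2 therefore gives $rD\le MN+(1-\epsilon/2)rD$, that is,
$$D\le\frac{2MN}{\epsilon r}.\tag{11}$$

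Let $S'=\{i\in S:\dim W_i<w_0\}$ and $s'=|S'|r/N$. Then
$$0\le s-s'\le\frac{rD}{Nw_0}\le\frac{2M}{\epsilon w_0}=o(\sqrt M).\tag{12}$$
For distinct $i,j\in S'$, fix a nonzero $x_{ij}\in W_i\cap W_j$.

*Step 2: describing most classes through a small sample.* For $A\subset S'$ and $j\in S'\setminus A$, put
$$W_j^A=\operatorname{span}\{x_{ij}:i\in A\}\subset W_j .$$
Apply Lemma 2 to the following choices:

- the space $R$, with at most $MN$ parameters;
- the spaces $W_i\subset R$ for $i\in A$, with at most $M\dim W_i$ parameters each;
- a basis of each $W_j^A$, whose vectors lie in specified spaces $W_i$ with $i\in A$, and so cost at most $w_0$ parameters each;
- if $\Theta>0$, a $t$-dimensional subspace of $R_i\subset R$ for each $i\notin S$, with $t(M-t)$ parameters each.

Counting the orthogonality constraints only for the last two items gives
$$(r-w_0)\sum_{j\in S'\setminus A}\dim W_j^A+\Theta\le MN+M\sum_{i\in A}\dim W_i.\tag{13}$$

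Let $\nu_j$ be the number of $i\in S'\setminus\{j\}$ with $x_{ij}\in W_j^A$. For each such $i$, the space $W_j^A$ meets $\mathcal U_i^\perp$. So (4) gives
$$\dim W_j^A\ge(r-w_0)\,\nu_j/N.\tag{14}$$

*Step 3: sampling.* Include each element of $S'$ in $A$ independently with probability $\theta=\sqrt{r/N}$.

Condition on $j\notin A$, and reveal the other indices in a fixed order. Call $i$ *new* if $x_{ij}$ is outside the span of the vectors selected before it. A new index is selected with probability $\theta$, and it then raises the dimension of the span. So the expected number of new indices is at most $\dim W_j/\theta$. Every index not counted by $\nu_j$ is new. Hence
$$\mathbb E\sum_{j\in S'\setminus A}\nu_j\ge(1-\theta)\big(|S'|(|S'|-1)-D/\theta\big).$$

Insert (14) into (13), take expectations, divide by $N$ and use (11):
$$(1-\theta)\Big(1-\frac{w_0}r\Big)^2\Big(s'\big(s'-\tfrac rN\big)-\frac{2\theta M}{\epsilon}\Big)+\frac\Theta N\le M+\frac{4\theta M}{\epsilon}.$$
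Thus $s'=O(\sqrt M)$ and $s'^2+\Theta/N\le(1+o(1))M$. With (12), this proves (10).

For $t=\infty$, inequality (10) reads $\lambda^2\le(1+o(1))M$. For finite $t$, we have $\Theta/N\ge(\lambda-s)t(r+t-M)/r$. Then (10) rearranges to $m_t(s)\le(1+o(1))M$. Letting $\epsilon\to0$ proves both lower bounds.

### B. Upper Bound for Infinite Diversity-Order

Let $k=\lfloor N/r\rfloor-1$ as before. Any block of at most $k$ classes has a nonzero functional that vanishes on all of its subspaces. Choose it independently of the means. It then a.s. takes distinct values on the means of the block, so $d_{ij}=\infty$ within the block. It therefore suffices to cover all pairs by blocks.

Take a set $S$ of classes, and let $q$ be the least prime with $q\ge|S|/k$. Label the classes by distinct pairs $(u,v)\in\{1,\dots,k\}\times\mathbb F_q$. The $q^2$ blocks $v=\alpha u+\beta$ cover all pairs whose first coordinates differ modulo $q$.

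The remaining pairs lie within $\min\{k,q\}$ groups, each of size at most $k+q$. Cut each group into parts of size at most $\lfloor k/2\rfloor$, and use unions of two parts as blocks. This takes $O(q+q^2/k)$ further blocks.

Suppose $|S|\le sN/r$. By the prime number theorem, all pairs in $S$ receive $d_{ij}=\infty$ from
$$M_S\le(1+o(1))s^2+O(1)\tag{15}$$
rows, along any sequence on which $s$ is bounded or tends to infinity.

Taking all the classes gives $(1+o(1))\lambda^2$ rows. Also, $2r+1$ random rows a.s. give $d=\infty$, by Lemma 1. This proves (a).

### C. Upper Bound for Finite Diversity-Order

Let $s$ minimize $m_t$, and write
$$m_t(s)=(1-\omega)s^2+\omega(r+t),\qquad \omega=\frac{(\lambda-s)t}{r+(\lambda-s)t}.$$
We again pass to subsequences.

If $m_t(s)\sim r+t$, a random kernel suffices. Otherwise $m_t(s)\le(1-c)(r+t)$ for some constant $c>0$. This implies $s^2\le m_t(s)$ and $(\lambda-s)t=O(r)$. If in addition $s\sim\lambda$, the design of part (a) suffices.

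In the remaining case $\lambda-s$ is of order $\lambda$. Then $t=o(r)$ and $t=o(\omega r)$.

Choose a set $S$ of $\lfloor sN/r\rfloor$ classes. Let $\Phi_S$ be its covering design, padded if necessary to have rank exactly $M_S$. Given the classes in $S$, the spaces $\mathcal U_i\cap\ker\Phi_S$ for $i\notin S$ are independent and uniform in $\ker\Phi_S$. Their dimension $r-M_S$ is at least $cr/2$.

This reduced source satisfies (3). By Theorem 2, with probability tending to one it has a zero-mean design of diversity-order at least $t/2$ with
$$(1+o(1))\,\omega\,(r-M_S)$$
rows. At most one reduced class has fewer than $t$ independent vanishing functionals in this design, and $t$ extra rows remove that exception. By applying the construction to a uniformly rotated copy and rotating back, we may assume that the law of the design is rotation invariant in $\ker\Phi_S$.

Stack this design with $\Phi_S$. A functional that vanishes on $\mathcal U_i\cap\ker\Phi_S$ can be made to vanish on all of $\mathcal U_i$ by adding a combination of the rows of $\Phi_S$. This does not change its values on $\ker\Phi_S$. There are three kinds of pair.

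- If $i,j\in S$, then $d_{ij}=\infty$.
- If $i,j\notin S$, the reduced design gives $d_{ij}\ge t/2$.
- If $i\notin S$ and $j\in S$, then $\dim(\mathcal U_j\cap\ker\Phi_S)\ge t$. By rotation invariance, $t$ vanishing functionals of class $i$ are a.s. independent on this space. So $d_{ij}\ge t/2$.

By (15), the total number of rows is
$$(1+o(1))\big((1-\omega)M_S+\omega r\big)\le(1+o(1))\,m_t(s).$$
This proves (b). ∎
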